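# On the conservatism of transforming functionally affine LPV systems into LFT models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent transformation of functionally affine Linear Parameter-Varying (LPV) systems into Linear Fractional Transformation (LFT) models fixes one realization of the scheduling nonlinearity and uses it for every system. We ask by what factor this degrades the scaled small-gain test, relative to the best LFT model of each system, in the worst case over systems of all dimensions. For the monomials of degree at most $n$ in two variables, the smallest achievable factor is $\Theta(\log n)$, both for the certified decay rate and for the performance margin. The Born–Jordan ordering attains this order, whereas writing each monomial as a single product costs at least $\sqrt{n/2}$. For the performance margin, the smallest factor is $\Theta(d^{(n-1)/2})$ for fixed degree $n$ in $d$ variables, and $\Theta(\sqrt m)$ for the worst recognizable nonlinearity with $m$ components.

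## I. Introduction

LPV systems are often analysed by rewriting them as LFTs and solving a structured Lyapunov inequality. Petreczky, Alkhoury and Mercère [1] gave such a transformation for *functionally affine* LPV systems (FALPVs), whose matrices are affine in a nonlinear function $\psi$ of the scheduling variable. They choose an LFT realization $M$ of $\psi$ once, and combine it with the matrices of any given FALPV. This preserves minimality and input-output equivalence.

The realization $M$ is not unique, because scheduling variables commute while general uncertainty operators do not. We ask: *can $M$ be chosen so that the transformation also preserves certificates of stability and performance, and if not, how much must be lost?* We show that a loss is unavoidable already for polynomial $\psi$ in two variables. We find its exact order in the three regimes listed in the abstract.

**Motivation.** Fixing $M$ makes the guarantees independent of which minimal FALPV model was identified. They may nevertheless be much weaker than those of an LFT designed for the system at hand. Our bounds measure this price and indicate which $M$ to use. They also test the expectation in [1] that an uncertainty block linear in the scheduling variables reduces conservatism.

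**Related work.** That certified performance depends on the LFT was observed in [2]. Neither [1] nor [2] bounds this effect. Sum-of-squares relaxations [3] reduce conservatism by changing the test, whereas we keep the test and vary the realization.

Mathematically, $M$ is a linear rule for evaluating commutative functions at noncommuting contractions. The symmetric rule was studied in [4] and the ordered rule in [5]; see [6] for orderings of multilinear forms. To our knowledge, the best order over *all* linear rules has not been determined before.

The Born–Jordan ordering comes from [7]. Our estimate for it adapts a factorization argument used for commuting contractions by Daher, Pisier and Hartz [8, Prop. 2.5]. We also use a bounded real lemma [9], a realization theorem on the bidisc [10], and Pisier's projection theorem [11]. The lower bounds borrow the sign pattern of Walsh wave packets [12] and the Forrelation form [13].

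## II. Definitions and problem formulation

**Notation.** We write $\|A\|$, $\|A\|_F$, $\operatorname{spr}A$ and $\bar A$ for the spectral norm, Frobenius norm, spectral radius and entrywise conjugate. The unit circle $\mathbb T$ carries normalized measure, and $\|f\|_\infty=\max_{\mathbb T^d}\|f\|$. The operator $\operatorname{vec}$ stacks rows, so $\operatorname{vec}(AVB^T)=(A\otimes B)\operatorname{vec}V$. In particular, $\Omega=\operatorname{vec}I$ is fixed by $\bar W\otimes W$ for every unitary $W$. The *multidegree* of a word in the noncommuting letters $\delta_1,\dots,\delta_d$ lists how often each letter occurs.

### A. FALPV models

Let $\psi:[-1,1]^d\to\mathbb R^m$, with $1,\psi_1,\dots,\psi_m$ linearly independent. An FALPV $\Sigma$ is a system

$$
\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix}=S(p(t))\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad
S=\begin{bmatrix}\mathscr A&\mathscr B\\\mathscr C&\mathscr D\end{bmatrix}=S_0+\sum_{l=1}^mS_l\psi_l,
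$$

with real matrices $S_l$ and $p(t)\in[-1,1]^d$.

### B. Linear fractional representations

An LFT $N=(F,G,H,D)$ with block sizes $r_1,\dots,r_d\ge0$ has dimension $\sum r_i$. A *scaling* is a positive definite block diagonal matrix with these block sizes. The LFT is *stable* if $F^*PF<P$ for some scaling $P$.

Throughout, $X=(X_1,\dots,X_d)$ denotes a tuple of complex square contractions of a common size. For stable $N$ and $\Delta_X=\operatorname{diag}(I_{r_i}\otimes X_i)$, put

$$
\hat N(X)=D\otimes I+(H\otimes I)\Delta_X\big(I-(F\otimes I)\Delta_X\big)^{-1}(G\otimes I),\qquad \|\hat N\|=\sup_X\|\hat N(X)\|.
$$

We regard $\hat N$ as a geometrically convergent series in $\delta_1,\dots,\delta_d$. Its coefficients form the formal input-output map of [1]. Scalar arguments give the *function* $N(\mathbf p)$. Every noncommutative polynomial is the series of a stable LFT.

A *realization of $\psi$* is a real stable LFT $M$ with $D=0$ and $M(\mathbf p)=\psi(\mathbf p)$. If one exists, $\psi$ is *recognizable*. We do not require minimality, since minimization preserves both the series and stability [14]. A realization defines the linear map

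$$
L\Big(f_0+\sum_l f_l\psi_l\Big)=f_0+\sum_l f_l\hat M_l ,
$$

where the $f_l$ are matrices and $\hat M_l$ is the $l$th entry of $\hat M$.

A *model of $\Sigma$* is any real stable LFT $N$ with $N(\mathbf p)=S(\mathbf p)$. Closing its state channel by a delay gives an LFT with $d+1$ blocks that reproduces the trajectories of $\Sigma$. The LFT associated with $\Sigma$ in [1] arises in this way from the minimal model with series $LS$. We denote this model by $\mathcal M_M(\Sigma)$.

### C. Problem formulation

For a model $N$, let $\gamma(N)$ be the infimum of all $\gamma>0$ for which some $P_0>0$ and some scaling $P$ satisfy

$$
\mathsf U^T\operatorname{diag}(P_0,I,P)\,\mathsf U<\operatorname{diag}(\gamma^2P_0,\gamma^2I,P),\qquad \mathsf U=\begin{bmatrix}D&H\\G&F\end{bmatrix}.\tag{1}
$$

Thus $\gamma(N)<1$ is the usual certificate of stability with $l_2$ gain below one, and $1/\gamma(N)$ is its *performance margin*.

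Define the *certified decay rate* $\rho(N)$ in the same way, with the channels $u$ and $y$ deleted. Then $\rho(N)<1$ says exactly that the LFT with $d+1$ blocks is stable in the sense of [1].

**Definition 1.** The *losses* $\kappa_\gamma(M)$ and $\kappa_\rho(M)$ are the least constants such that, for every FALPV $\Sigma$ with respect to $\psi$,

$$
\gamma(\mathcal M_M(\Sigma))\le\kappa_\gamma(M)\inf_N\gamma(N),\qquad
\rho(\mathcal M_M(\Sigma))\le\kappa_\rho(M)\inf_N\rho(N).
$$

The infima run over all models of $\Sigma$, of any dimension.

Lemma 2 below shows that $\kappa_\rho\le\kappa_\gamma$. The problem is to minimize the losses over $M$.

## III. The cost of fixing a realization

**Example 1.** Let $\psi=(\mathbf p_1,\mathbf p_2,\mathbf p_1\mathbf p_2)$ and

$$
\mathscr A=\tfrac13(I+\sigma_x\mathbf p_1)(I+\sigma_z\mathbf p_2),\qquad
\sigma_x=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \sigma_z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
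$$

If $\mathbf p_1\mathbf p_2$ is realized as $\delta_1\delta_2$, then $(L\mathscr A)(\sigma_x,\sigma_z)\Omega=\frac43\Omega$. By (2) below, the resulting LFT is not stable. If it is realized as $\delta_2\delta_1$, then

$$
(L\mathscr A)(X)=\tfrac13\begin{bmatrix}I&\sigma_z\otimes X_2\end{bmatrix}\begin{bmatrix}I&I\\I&-I\end{bmatrix}\begin{bmatrix}I\\\sigma_x\otimes X_1\end{bmatrix}
$$

has norm at most $2\sqrt2/3$, and the LFT is stable. Interchanging the two factors of $\mathscr A$ reverses the verdicts.

This suggests averaging over orderings. Define the *Born–Jordan polynomials* by $\mathsf B_d(\alpha)=\delta_d^{\alpha_d}$ and

$$
\mathsf B_i(\alpha)=\frac1{\alpha_i+1}\sum_{s+t=\alpha_i}\delta_i^s\,\mathsf B_{i+1}(\alpha)\,\delta_i^t,\qquad i<d.
$$

Put $h_n=\sum_{s=0}^n(2s+1)^{-1}\le1+\frac12\ln(2n+1)$.

**Theorem 1 (Main result).** *Let $\psi$ consist of the $m$ monomials of degrees $1,\dots,n$ in $d$ variables.*

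1. *There is a realization $M_{\rm BJ}$ of dimension at most $dm$ with $L\mathbf p^\alpha=\mathsf B_1(\alpha)$. It satisfies $\kappa_\gamma(M_{\rm BJ})\le h_n^{\,d-1}$.*

2. *If $d\ge2$ and $n\ge q:=\lfloor d/2\rfloor$, then every realization satisfies*
$$
\kappa_\gamma(M)\ge\Big(\frac{\lfloor\log_2(n/q)\rfloor}{24}\Big)^{q},\qquad \kappa_\rho(M)\ge\frac{\log_2n-30}{1080}.
$$

3. *If $d\ge2$ and each $L\mathbf p^\alpha$ is a single word, then $\kappa_\rho(M)\ge\sqrt{n/2}$.*

4. *If $d\ge n$, then every realization satisfies $\kappa_\gamma(M)\ge\lfloor d/n\rfloor^{(n-1)/2}/n!$, while $\kappa_\gamma(M_{\rm BJ})\le1+\sum_{k=1}^nd^{(k-1)/2}$.*

For $d=2$, Parts 1 and 2 show that both optimal losses are $\Theta(\log n)$. Whatever realization is fixed, there is a minimal FALPV whose associated LFT is not stable, although another model certifies the decay rate $O(1/\log n)$.

Every realization has dimension at least $m$, because its matrix $H$ has rank $m$. So for $d=2$ the optimal order is reached with at most twice the least dimension.

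**Theorem 2 (Arbitrary nonlinearities).** *Every recognizable $\psi$ with $m$ components satisfies $\inf_M\kappa_\gamma(M)\le1+2\sqrt m$. Conversely, for all $m\ge1$ and $\varepsilon>0$, there is a $\psi$ consisting of $m$ monomials in two variables such that $\kappa_\gamma(M)\ge\sqrt{m/2}-\varepsilon$ for every realization.*

**Remark 1 (Comparison with the affine embedding).** An alternative discussed in [1] gives every monomial its own uncertainty block. This is at least as conservative as any single-word realization. For $d=2$, the Born–Jordan realization therefore lowers the loss from at least $\sqrt{n/2}$ to $O(\log n)$. On the other hand, the proof of the upper bound in Part 4 also covers this embedding. For fixed $n$, no realization improves on its order of growth in $d$ for the performance margin.

**Remark 2 (Andô's inequality).** The proof of the first bound in Part 2 also applies to rules with complex coefficients. Hence no linear rule that extends the evaluation of bivariate polynomials from commuting to arbitrary pairs of contractions, by noncommutative polynomials, satisfies the matrix-valued Andô inequality with a constant independent of the degree.

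## IV. Proofs

The first lemma is a form of the strict bounded real lemma of [9]. We include its short proof.

**Lemma 1.** *A real stable LFT satisfies $\|\hat N\|<\gamma$ if and only if $\mathsf U^T\operatorname{diag}(I,P)\mathsf U<\operatorname{diag}(\gamma^2I,P)$ for some scaling $P$.*

*Proof.* Normalize $\gamma=1$. If $P$ exists, a block diagonal similarity gives $\|\mathsf U\|<1$. Closing a contractive loop then gives $\|\hat N(X)\|\le\|\mathsf U\|$.

If no $P$ exists, the convex cone of matrices $\mathsf U^T\operatorname{diag}(tI,P)\mathsf U-\operatorname{diag}(tI,P)$, with $t>0$, contains no negative definite matrix. By separation, some $VV^T\ne0$ has nonnegative inner product with all its elements. Split $V$ and $W=\mathsf UV$ into row blocks indexed by $0,\dots,d$. Then

$$
\|W_0\|_F\ge\|V_0\|_F,\qquad W_iW_i^T\ge V_iV_i^T\quad(i\ge1).
$$

Hence $V_i=W_iX_i^T$ for contractions $X_i$, and $\operatorname{vec}V,\operatorname{vec}W$ solve the loop equations for $\Delta_X$. By stability, $V_0\ne0$ and $\operatorname{vec}W_0=\hat N(X)\operatorname{vec}V_0$. Thus $\|\hat N\|\ge1$. ∎

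Let $\hat N_{xx}$ be the state-to-state block of a model. Writing $P_0=C^TC$ in (1), we obtain

$$
\gamma(N)=\inf_C\|\operatorname{diag}(C,I)\,\hat N\operatorname{diag}(C^{-1},I)\|,\qquad \rho(N)=\inf_C\|C\hat N_{xx}C^{-1}\|.\tag{2}
$$

For a matrix function $f$, let $\|f\|_*$ be the infimum of $\|\hat N\|$ over stable LFTs with function $f$. Scalar arguments give $\|f\|_\infty\le\|f\|_*$, and series connection gives $\|f\otimes f'\|_*\le\|f\|_*\|f'\|_*$.

We may use complex coefficients freely. Indeed, replacing each entry $a+\mathrm ib$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$ gives a real object, unitarily equivalent to the direct sum of the original and its conjugate. This commutes with $L$ and preserves stability and the norms above.

By [10, Cor. 3.5], a rational matrix function that is regular on the closed bidisc and has $\|f\|_\infty<1$ admits a finite-dimensional realization with $\|\mathsf U\|\le1$. Apply this to $f(s\,\cdot)$ with $s>1$ close to one, and divide $F$ and $H$ by $s$ to obtain a stable LFT. It follows that

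$$
\|f\|_*=\|f\|_\infty\quad\text{for matrix polynomials in two variables.}\tag{3}
$$

**Lemma 2.** *With $f$ ranging over nonzero matrix functions affine in $\psi$,*

$$
\kappa_\rho(M)\le\kappa_\gamma(M)=\sup_f\|Lf\|/\|f\|_*.
$$

*If $f$ is square and $Y_1,Y_2$ are contractions of compatible sizes, then*

$$
\operatorname{spr}\big((I\otimes Y_1)\,(Lf)(X)\,(I\otimes Y_2)\big)\le\kappa_\rho(M)\|f\|_*.\tag{4}
$$

*For scalar $f$ we have $\|Lf\|\le\kappa_\rho(M)\|f\|_*$.*

*Proof.* Since $L$ commutes with constant similarities, (2) bounds both losses by the supremum. The systems $S=\operatorname{diag}(0,f)$ give equality for $\kappa_\gamma$.

For (4), take the minimal FALPV with $\mathscr A=f$, $\mathscr B=\mathscr C=I$ and $\mathscr D=0$. By (2), $\inf_C\|C(Lf)C^{-1}\|\le\kappa_\rho(M)\|f\|_*$. Conjugating the matrix in (4) by $C\otimes I$ proves (4). For scalar $f$, choose $Y_1$ by polar decomposition and $Y_2=I$. ∎

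Suppose that $\psi$ consists of monomials. Comparing Taylor coefficients in $M(\mathbf p)=\psi(\mathbf p)$ gives the following property.

**(P)** In $L\mathbf p^\alpha$, the coefficients of the words of multidegree $\beta$ sum to $1$ if $\beta=\alpha$, and to $0$ otherwise.

Let $L^\circ\mathbf p^\alpha$ be the part of $L\mathbf p^\alpha$ of multidegree $\alpha$. With $f_z(\mathbf p)=f(\bar z_1\mathbf p_1,\dots,\bar z_d\mathbf p_d)$, we have $(L^\circ f)(X)=\int_{\mathbb T^d}(Lf_z)(z_1X_1,\dots,z_dX_d)\,dz$. Since $\|f_z\|_*=\|f\|_*$,

$$
\|L^\circ f\|\le\kappa_\gamma(M)\|f\|_*.\tag{5}
$$

The next lemma is the core of the logarithmic lower bound. It provides noncommuting contractions for which the relevant matrix entries do not depend on the order of multiplication.

**Lemma 3.** *Let $k\ge1$, $K=k+1$ and $\Gamma=\{0,\dots,2^K-1\}^2$. There are signs on the edges of this grid and a real matrix $T$ indexed by $\Gamma$ with the following properties.*

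1. *If $T_{ba}\ne0$, then $b-a$ has positive coordinates with sum at most $2^k$. Moreover, the product of the signs along every increasing path from $a$ to $b$ equals $\operatorname{sign}T_{ba}$.*
2. *$\|T\|<6$, whereas the entrywise absolute value $|T|$ has norm at least $k/4$.*
3. *$J|T|$ is symmetric, where $J$ is the permutation matrix of the reflection through the centre of $\Gamma$.*

*Proof.* Write the coordinates of $a\in\Gamma$ in binary, in opposite orders, and define signs $s_j$:

$$
a_1=\sum_{i=1}^Ku_i2^{i-1},\qquad a_2=\sum_{i=1}^Kv_i2^{K-i},\qquad s_j(a)=(-1)^{u_1v_1+\dots+u_jv_j}.
$$

Give a horizontal edge $(a,a')$ the sign $s_K(a)s_K(a')$, and every vertical edge the sign $1$.

For $1\le j\le k$, a *$j$-box* is obtained by fixing $u_{j+1},\dots,u_K$ and $v_1,\dots,v_j$. It is a $2^j\times2^{K-j}$ rectangle. Inside it, horizontal steps preserve $s_Ks_j$ and vertical steps preserve $s_j$. Hence every path from $a$ to $b$ inside a $j$-box has sign $s_j(a)s_j(b)$.

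For a $j$-box $R$, let $R^-$ be its lower left quarter ($u_j=v_{j+1}=0$) and $R^+$ its upper right quarter ($u_j=v_{j+1}=1$). Let $e_R^\pm$ be the restriction of $s_j$ to $R^\pm$, normalized to unit length. Put

$$
T=\sum_{j=1}^k\ \sum_{j\text{-boxes }R}e_R^+(e_R^-)^T.
$$

A pair $(a,b)$ lies in at most one $R^-\times R^+$, since $j$ must be the highest position at which the bits $u_i$ of $a$ and $b$ differ. Claim 1 follows, using $2^j+2^{K-j}-2\le2^k$. The reflection permutes the $j$-boxes and exchanges their two quarters, which gives Claim 3.

There are $k2^K$ boxes, each contributing $2^{K-2}$ to the sum of the entries of $|T|$. Testing on the constant vector gives $\||T|\|\ge k/4$.

It remains to bound $T=E^+(E^-)^T$, where $E^\pm$ has columns $e_R^\pm$. Fix a sign and write $E^\pm=[E_1\ \cdots\ E_k]$, grouping the boxes by $j$. Each $E_j$ is an isometry. Identify $\mathbb R^\Gamma$ with $(\mathbb R^2\otimes\mathbb R^2)^{\otimes K}$, the $i$th factor corresponding to $(u_i,v_i)$. Then

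$$
E_jE_j^T=A^{\otimes(j-1)}\otimes A'\otimes B'\otimes B^{\otimes(K-j-1)}.
$$

Here $A$ projects onto the functions $(-1)^{uv}\phi(v)$ and $B$ onto the functions $\phi(u)$. The projections $A'$ and $B'$ restrict to the prescribed value of $u$ and of $v$, respectively. The associated reflections are

$$
2A-I=\sigma_x\otimes\sigma_z,\quad 2B-I=I\otimes\sigma_x,\quad 2A'-I=\pm\sigma_z\otimes I,\quad 2B'-I=\pm I\otimes\sigma_z.
$$

Two projections with anticommuting reflections have a product of norm $2^{-1/2}$. This applies to $A'A$, $BB'$ and $BA$.

For $j<l$, the product $E_jE_j^TE_lE_l^T$ has the factor $A'A$ in position $j$, the factor $BB'$ in position $l+1$, and $BA$ in positions $j+2,\dots,l-1$. These are at least $l-j$ positions, so $\|E_j^TE_l\|\le2^{-(l-j)/2}$. Therefore

$$
\|E^\pm\|^2\le1+2\sum_{i\ge1}2^{-i/2}=3+2\sqrt2<6.\qquad∎
$$

**Proof of Theorem 1.** Unused arguments $X_i$ are set to zero throughout.

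**Part 1.** Let $\mathbf e_i$ be the unit multi-indices, and put

$$
Y_{i,\alpha}=\Big(\prod_{j=i}^{d-1}(\alpha_j+1)\Big)\mathsf B_i(\alpha)\,\delta_{i-1}^{\alpha_{i-1}}\cdots\delta_1^{\alpha_1}.
$$

Then $Y_{i,0}=1$, and for $\alpha\ne0$,

$$
Y_{d,\alpha}=\delta_jY_{d,\alpha-\mathbf e_j},\qquad Y_{i,\alpha}=Y_{i+1,\alpha}+\delta_iY_{i,\alpha-\mathbf e_i}\quad(i<d).
$$

Here $j$ is the largest index with $\alpha_j>0$, and the last term is omitted when $\alpha_i=0$. This acyclic recursion computes all $\mathsf B_1(\alpha)$ with at most $dm$ multiplications by a letter. Assign one uncertainty channel to each multiplication. The resulting $F$ is strictly triangular after a permutation, so a diagonal scaling proves stability.

We show by induction on $d$ that $\|Lf\|\le h_n^{d-1}\|f\|_\infty$. By Lemma 2, this suffices. For $d=1$ it is von Neumann's inequality for matrix polynomials.

For $d>1$, apply the rule to $X_2,\dots,X_d$, keeping the first variable scalar. This gives a polynomial $g(z)=\sum_{s\le n}g_sz^s$ with $\|g\|_\infty\le h_n^{d-2}\|f\|_\infty$. Put $Z=I\otimes X_1$ and $\Phi(r,z)=\sum_{s=0}^n(r\bar zZ)^s$. Then

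$$
(Lf)(X)=\sum_{s+t\le n}\frac{Z^sg_{s+t}Z^t}{s+t+1}=\int_0^1\!\!\int_{\mathbb T}\Phi(r,z)\,g(z)\,\Phi(r,z)\,dz\,dr.
$$

By orthogonality, $\iint\Phi^*\Phi\le h_nI$ and $\iint\Phi\Phi^*\le h_nI$. The Cauchy–Schwarz inequality gives $\|(Lf)(X)\|\le h_n\|g\|_\infty$.

**Part 2, performance.** Let $k=\lfloor\log_2(n/q)\rfloor$; we may assume $k\ge1$. With $T$ from Lemma 3, put $f(\mathbf p_1,\mathbf p_2)=[T_{ba}\mathbf p^{b-a}]_{b,a}$. On $\mathbb T^2$ this matrix is unitarily similar to $T$, so $\|f\|_*<6$ by (3).

For $i=1,2$, let $X_i$ move the basis vector $e_a$ one step in direction $i$ and multiply it by the sign of that edge. Steps leaving $\Gamma$ give zero. If $T_{ba}\ne0$, every word of multidegree $b-a$ maps $e_a$ to $(\operatorname{sign}T_{ba})e_b$. By (P),

$$
(L^\circ f)(X)(e_a\otimes e_a)=\sum_b|T_{ba}|\,e_b\otimes e_b.
$$

Now take $f'=\bigotimes_{l=1}^qf(\mathbf p_{2l-1},\mathbf p_{2l})$, of degree at most $q2^k\le n$. Let the $l$th pair of contractions act on the $l$th factor of $(\mathbb R^\Gamma)^{\otimes q}$. The same identity holds with $T^{\otimes q}$ in place of $T$. Thus $\|L^\circ f'\|\ge(k/4)^q$ and $\|f'\|_*\le6^q$. Apply (5).

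**Part 2, stability.** The averaging in (5) does not apply to $\kappa_\rho$. Instead, we make the unwanted words negligible by stretching the grid at random.

Let $K=\lfloor\frac1{15}\log_2n\rfloor$ and $k=K-1$; we may assume $k\ge1$. Put $\lambda=\kappa_\rho(M)$, $\nu=|\Gamma|=4^K$ and $Q=\nu^7$. Replace each point of $\Gamma$ by a $Q\times Q$ cell. Edges inside a cell get the sign $1$, and edges between cells inherit their signs from $\Gamma$. Let $X_1,X_2$ be the signed shifts on this larger grid.

For $i=1,2$ and $0\le t<2^K$, choose $\mu_i(t)$ independently and uniformly in $\{Qt,\dots,Qt+Q-1\}$. Put $\mu(a)=(\mu_1(a_1),\mu_2(a_2))$, and define

$$
Ye_a=e_{\mu(a)},\qquad f_\mu=[T_{ba}\mathbf p^{\mu(b)-\mu(a)}]_{b,a},\qquad Z=(I\otimes Y^T)(Lf_\mu)(X)(I\otimes Y).
$$

The degree of $f_\mu$ is at most $Q(2^k+2)\le2^{15K}\le n$, and again $\|f_\mu\|_*<6$.

The entry of $Z$ in row $(b,b')$ and column $(a,a')$ vanishes if $T_{ba}=0$. Otherwise it is $T_{ba}\ell$, where

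$$
\ell=e_{\mu(b')}^T\,(L\mathbf p^{\mu(b)-\mu(a)})(X)\,e_{\mu(a')}.
$$

The middle matrix has norm at most $\lambda$ by Lemma 2. Only words of multidegree $\mu(b')-\mu(a')$ contribute to $\ell$. There are three cases.

- If $(a',b')=(a,b)$, then $\ell=\operatorname{sign}T_{ba}$ by (P) and Lemma 3.
- If $b_i'\le a_i'$ for some $i$, at most one word has the required multidegree. Its coefficient is zero by (P), since $\mu(b)-\mu(a)$ has positive coordinates. So $\ell=0$.
- Otherwise there are $i$ and $t\in\{a_i',b_i'\}\setminus\{a_i,b_i\}$. Fix all random choices except $\mu_i(t)$. The middle matrix is then fixed, and $\ell$ runs through $Q$ different entries of one of its rows or columns. Hence $\mathbb E\,\ell^2\le\lambda^2/Q$.

Let $Z_0$ act as $|T|$ on $\operatorname{span}\{e_a\otimes e_a\}$ and as zero on the orthogonal complement. Then

$$
\mathbb E\|Z-Z_0\|_F^2\le\|T\|_F^2\,\nu^2\lambda^2/Q\le36\lambda^2/\nu^4.
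$$

Choose $\mu$ with $\|Z-Z_0\|\le\eta:=6\lambda/\nu^2$.

The matrix $(J\otimes J)Z_0$ is symmetric, has order $\nu^2$, and has spectral radius at least $k/4$. Along the segment joining it to $(J\otimes J)Z$, all eigenvalues stay in the discs of radius $\eta$ around its eigenvalues. By continuity, each connected component of the union of these discs retains an eigenvalue. Each component has diameter at most $2\nu^2\eta=12\lambda$. Applying (4) to $Jf_\mu$, with $Y_1=JY^T$ and $Y_2=Y$, gives

$$
k/4-12\lambda\le\operatorname{spr}\big((J\otimes J)Z\big)\le6\lambda.
$$

Thus $\lambda\ge k/72\ge(\log_2n-30)/1080$.

**Part 3.** Let $r=\lfloor n/2\rfloor+1$, and let $U,V$ be the $r\times r$ shift and clock matrices, so that $VU=e^{2\pi\mathrm i/r}UV$. For $\alpha\in\{0,\dots,r-1\}^2$, the matrix $W_\alpha=(L\mathbf p^\alpha)(U,V)$ is a unimodular multiple of $U^{\alpha_1}V^{\alpha_2}$. These $r^2$ unitaries are orthogonal in the Frobenius inner product.

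Hence $f=\sum_\alpha\bar W_\alpha\mathbf p^\alpha$ has Frobenius norm $r^{3/2}$ on $\mathbb T^2$, whereas $(Lf)(U,V)\Omega=r^2\Omega$. By (3) and (4), $\kappa_\rho(M)\ge\sqrt r$.

**Part 4.** For the lower bound, let $r=\lfloor d/n\rfloor$. Name $nr$ of the variables $\mathbf p_{j,i}$, with $1\le j\le n$ and $0\le i<r$. For $\mathbf i=(i_1,\dots,i_n)$ put $\mathbf p_{\mathbf i}=\prod_j\mathbf p_{j,i_j}$.

Each $L^\circ\mathbf p_{\mathbf i}$ is a real combination of $n!$ orderings, with coefficients summing to one. After relabelling the groups $j$, we may therefore assume that the coefficients $c_{\mathbf i}$ of $\delta_{1,i_1}\cdots\delta_{n,i_n}$ satisfy $\sum_{\mathbf i}c_{\mathbf i}\ge r^n/n!$.

Let $\omega=e^{2\pi\mathrm i/r}$. On $(\mathbb C^r)^{\otimes(n+1)}$, let $Z_j$ act as the shift on factor $j$ and as the clock on factor $j+1$. Then $Z_jZ_{j+1}=\omega Z_{j+1}Z_j$, and all other pairs commute. Put $Z_{\mathbf i}=Z_1^{i_1}\cdots Z_n^{i_n}$ and $f=\sum_{\mathbf i}Z_{\mathbf i}\mathbf p_{\mathbf i}$.

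At $X_{j,i}=\bar Z_j^{\,i}\otimes e_je_{j+1}^T$, only the chosen ordering survives. Testing on $\Omega\otimes e_{n+1}$ gives $\|L^\circ f\|\ge r^n/n!$.

Now represent $f$ using the reverse ordering. For any $X$,

$$
\sum_{\mathbf i}Z_{\mathbf i}\otimes X_{n,i_n}\cdots X_{1,i_1}=\mathbf 1^TD_nWD_{n-1}W\cdots WD_1\mathbf 1,
$$

because $Z_{\mathbf i}=\omega^{i_1i_2+\dots+i_{n-1}i_n}Z_n^{i_n}\cdots Z_1^{i_1}$. Here $D_j=\operatorname{diag}_i(Z_j^i\otimes X_{j,i})$ is a contraction, $W=[\omega^{ii'}]\otimes I$, and $\mathbf 1$ is a column of $r$ identity matrices. Since $\|W\|=\|\mathbf 1\|=\sqrt r$, we get $\|f\|_*\le r^{(n+1)/2}$. Apply (5).

For the upper bound, let $f$ be real with $\|f\|_*<1$. By Lemma 1, it is the function of an LFT with $\|\mathsf U\|<1$. Let $E_i$ project onto the $i$th block. The part of $(Lf)(X)$ of degree $k$, for $1\le k\le n$, is

$$
\sum_{w=(i_1,\dots,i_k)}HC_w\otimes Z_w,\qquad C_w=E_{i_k}F\cdots FE_{i_1}G,
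$$

where $Z_w=(L(\mathbf p_{i_1}\cdots\mathbf p_{i_k}))(X)$ is a contraction. We have $\sum_wC_w^TC_w\le I$, and matrices $C_w$ with different $i_k$ have orthogonal ranges. Cauchy–Schwarz over the other $k-1$ indices bounds this part by $d^{(k-1)/2}$. Sum over $k$, add $\|D\|\le1$, and apply Lemma 2. ∎

**Proof of Theorem 2.**

**Upper bound.** We use standard operator space duality and Pisier's theorem [11, Ch. 7]: every $m$-dimensional subspace of an operator space is the range of a projection of completely bounded (cb) norm at most $\sqrt m$.

Let $E=\operatorname{span}_{\mathbb C}\{\psi_1,\dots,\psi_m\}$, with the matrix norms $\|\cdot\|_*$. Let $\mathcal Z$ be the operator space of scalar series of stable LFTs whose functions lie in $E$. By the definition of $\|\cdot\|_*$, the map $\pi:\mathcal Z\to E$ sending a series to its function is a complete quotient map. Thus $\pi^*$ is a complete isometry. Projecting onto its range and taking adjoints gives

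$$
\Lambda:E\to\mathcal Z^{**},\qquad \pi^{**}\Lambda=\mathrm{id},\qquad\|\Lambda\|_{cb}\le\sqrt m.
$$

Let $\tau_K$ multiply the terms of degree $k$ by $\max(1-k/K,0)$. It averages the rotations $X\mapsto zX$ against the Fejér kernel, so it is completely contractive. Its range on $\mathcal Z$ is a finite-dimensional space of polynomials, and $\tau_K^{**}$ maps $\mathcal Z^{**}$ into that space.

Let $L_0$ come from any realization of $\psi$, and define on $E$

$$
L'=\tau_K^{**}\Lambda+L_0-\tau_KL_0.
$$

For $g\in E$, both $\tau_K^{**}\Lambda g$ and $\tau_KL_0g$ have the function $\tau_Kg$. Hence $L'g$ is the series of a stable LFT with function $g$. The series $L_0\psi_l$ converge geometrically and $E$ is finite-dimensional, so $\|L_0-\tau_KL_0\|_{cb}\to0$. Thus $\|L'\|_{cb}\le\sqrt m+\varepsilon$ for large $K$.

Taking real parts of the coefficients of the $L'\psi_l$ averages $L'$ with its conjugate, and so does not increase the cb norm. This gives a realization of $\psi$ with

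$$
\|Lf\|\le\|f(0)\|+(\sqrt m+\varepsilon)\|f-f(0)\|_*\le(1+2\sqrt m+2\varepsilon)\|f\|_*.
$$

Apply Lemma 2 and let $\varepsilon\to0$.

**Lower bound.** For odd $R\ge3$, let $\psi_j=\mathbf p_1^{a_j}\mathbf p_2^{b_j}$ with $a_j=R^j$ and $b_j=R^{m-j}$. Write $\kappa=\kappa_\gamma(M)$.

For each root of unity $\omega$, choose unitaries with $VU=\omega UV$, and put $W_j=U^{a_j}V^{b_j}$. Reordering words gives $(L^\circ\psi_j)(U,V)=\varphi_j(\omega)W_j$, where $\varphi_j$ is a polynomial of degree at most $R^m$ with $\varphi_j(1)=1$. By (5) and continuity, $|\varphi_j|\le\kappa$ on $\mathbb T$.

Take $\omega=\exp(\mathrm i\pi/R^{m+1})$. Bernstein's inequality gives $|\varphi_j(\omega)-1|\le\kappa\pi/R$. For $j>l$,

$$
W_jW_l=\omega^{b_ja_l-b_la_j}W_lW_j=-\exp(\mathrm i\pi R^{l-j-1})\,W_lW_j.
$$

Thus $\|W_jW_l^*+W_l^*W_j\|\le\pi/R^2$ whenever $j\ne l$. For $f=\sum_j\bar W_j\psi_j$, this yields

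$$
\|f\|_\infty^2\le\|ff^*+f^*f\|_\infty\le2m+m^2\pi/R^2.
$$

Since $(L^\circ f)(U,V)\Omega=\sum_j\varphi_j(\omega)\Omega$, (3) and (5) give

$$
m(1-\kappa\pi/R)\le\kappa\sqrt{2m+m^2\pi/R^2}.
$$

For $R$ large, depending only on $m$ and $\varepsilon$, this forces $\kappa\ge\sqrt{m/2}-\varepsilon$. ∎

## V. Conclusions

Using one realization of the scheduling nonlinearity for all FALPVs has an unavoidable cost in the scaled small-gain test. For polynomial dependence on two variables, the least cost is logarithmic in the degree, and a small explicit realization attains this order. For the performance margin, we also found the sharp orders for fixed degree and for the worst recognizable nonlinearity with a given number of components.

For fixed $d\ge3$, our bounds leave the optimal performance loss between the orders $(\log n)^{\lfloor d/2\rfloor}$ and $(\log n)^{d-1}$. Multipliers that exploit the realness of the scheduling variables are not covered.
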